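# Local Lepskij-Balancing with Unknown Noise: Two Measurements versus One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We choose the regularization parameter of a linear inverse problem separately at each point, using two independent measurements and no knowledge of the noise level. The level and the distribution of the noise may vary with scale and position, and the noise need not have a mean. We assume that the propagated noise grows geometrically with the resolution, decorrelates in space and, after normalization, has median zero, a bounded density and a polynomial tail bound. For every solution, a rule without tuning parameters then attains the error of the ideal local window up to a constant, with high probability at all but a small fraction of the points. Under stronger moment and dependence conditions, a variant has bounded mean square relative error, averaged over the points.

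One measurement cannot achieve this, even if the noise covariance is known up to a factor $1+\varepsilon$. For an operator that is diagonal in the Haar basis, with independent noise coefficients whose laws may vary within a given class, we determine the order of the worst-case loss in squared error at most points. It is $\log(1/\delta)$ under finite variance, $(\log(1/\delta))^{2/r}$ under $r\ge2$ moments, and $\log\log(1/\delta)$ for Gaussian noise.

AMS classification: 47A52, 65J22, 62G05, 62G20

## 1. Introduction

Let $A$ be an injective linear operator on a space of real functions which we want to recover on $\Omega=[0,1)^d$. We have two measurements

$$y^i=Ax+\xi^i,\qquad i=1,2,$$

where $\xi^1,\xi^2$ are independent and have the same unknown distribution. Let $A_n^{-1}$, $n\ge0$, be linear regularization operators with spatial resolution $2^{-n}$, such as spectral cut-off, mollification or wavelet projection. We write

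$$x_n=A_n^{-1}Ax,\qquad x_n^i=A_n^{-1}y^i,\qquad x_n^\delta=\tfrac12(x_n^1+x_n^2).$$

The smoothness of $x$ and the strength of the noise usually vary over $\Omega$. The best $n$ therefore depends on the point $t$ at which we evaluate.

Bauer [Bau10] studied one global parameter for a Gaussian random solution and Gaussian noise, both with polynomial spectra. In that model a modified Lepskij principle loses no logarithmic factor, and the difference of two measurements can stand in for the unknown noise behavior. This suggests three questions:

- Do two measurements still suffice if $x$ is arbitrary, the parameter is chosen locally, and the noise is neither Gaussian nor homogeneous?
- Can the logarithmic factor be avoided there as well? At a prescribed point it cannot, even for known white noise [Lep90, BL96].
- Is the second measurement merely a way to learn the noise level, or does it carry information that an accurate noise level cannot replace?

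We compare the error at $t$ with the error $R(t)$ of an oracle which knows the solution and the local noise level and picks the ideal window at $t$. Under the noise conditions of Definition 2.1, we construct $n_*(t)$ such that

$$|x^\delta_{n_*(t)}(t)-x(t)|\le C_q\,R(t)$$

with probability at least $1-q$ for a uniformly distributed point $t$ (Theorem 3.6). The rule depends neither on $q$ nor on the noise. The constant $C_q$ is independent of $x$, of the noise level and of the number $N$ of available resolutions. Theorem 4.3 gives moment bounds under stronger conditions.

The answer to the third question is Theorem 5.1. In a Haar model with one measurement and almost exactly known covariance, the best possible $C_q^2$ grows like $N$ for noise of finite variance, and like $\log N$ for Gaussian noise. Here $N$ is of order $\log(1/\delta)$ for the noise level $\delta$. So for noise of finite variance the logarithm in the balancing principle is the exact price of having only one measurement.

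The reason is that sparse fine structure of $x$ can be disguised as a slight change in the noise distribution. A second measurement removes the disguise, because the structure repeats and the noise does not. Our rule detects this by counting how often two reconstructions agree in sign.

Section 2 defines the rule and discusses earlier work. Section 3 bounds the probabilities of stopping too late and too early, which gives the oracle inequality. Section 4 treats moments and examples, and Section 5 contains the lower bounds.

## 2. Local Balancing Principle

A dyadic cube of side length $2^{-n}$ is said to have *level* $n$. Let $Q_n(t)$ be the cube of level $n$ containing $t$, and let $\langle g\rangle_Q$ be the average of $g$ over $Q$. All functions and random fields are assumed jointly measurable. We denote by $\mu$ the product of Lebesgue measure on $\Omega$ and the law of the noise.

The increments of the regularized solutions are

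$$D_m=x_m-x_{m-1},\qquad D^i_m=x^i_m-x^i_{m-1},\qquad m\ge0,$$

with $x_{-1}=x^i_{-1}=0$.

**Definition 2.1 (Noise Behavior).** Let $K\ge2$ and $0<\alpha\le1$. The noise is *$(K,\alpha)$-regular* if there is a deterministic function $\varrho(m,t)>0$ such that, writing

$$D_m(t)=\varrho(m,t)\theta_m(t),\qquad D_m^i(t)=\varrho(m,t)\big(\theta_m(t)+\zeta_m^i(t)\big)$$

and $\zeta_m=\zeta_m^1$, the following hold.

- **(N1)** For $n\le m$ and $s\in Q_n(t)$,
$$K^{-1}2^{\alpha(m-n)}\le \frac{\varrho(m,s)}{\varrho(n,t)}\le K^{m-n+1}.$$
- **(N2)** Every $\zeta_m(t)$ has median $0$ and a density bounded by $K$, and $\mathbb P\{|\zeta_m(t)|>v\}\le Kv^{-\alpha}$ for $v>0$.
- **(N3)** For every cube $Q$ of level $n\le m$ and every measurable $f:\Omega\times\mathbb R\to[-1,1]$,
$$\operatorname{Var}\,\langle f(\cdot,\zeta_m(\cdot))\rangle_Q\le K2^{-\alpha(m-n)}.$$

Thus $\varrho$ is the local size of the propagated noise and $\theta_m$ is the local signal-to-noise ratio. Condition (N1) describes a mildly ill-posed problem. It allows the noise levels at two points to differ by a factor exponential in $m$. Condition (N3) is a weak law of large numbers in space. The dependence between different levels is arbitrary. Examples are given in Section 4.1.

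**Definition 2.2 (Oracle).** Fix any maximal parameter $N\in\mathbb N$. The bias in the window $Q_n(t)$ and the oracle error are

$$\beta_n(t)=\sup_{m\ge n}\ \sup_{s\in Q_n(t)}|x_m(s)-x(s)|,\qquad R(t)=\min_{0\le n\le N}\big\{\beta_n(t)+\varrho(n,t)\big\}.$$

Let $n_{opt}(t)$ be the first $n\le N$ with $\beta_n(t)\le\varrho(n,t)$, or $N$ if there is none.

Note that $\beta_n(t)$ is nonincreasing in $n$. Where $R(t)=\infty$, our upper bounds hold trivially.

**Definition 2.3 (Comparisons).** Let $\tilde\varrho(m,t)\ge0$ be a data-driven noise estimate. Let $\kappa_k\ge1$ be a nondecreasing unbounded sequence, and let $\tau_k\in(0,1]$. For $n<m$ the *sign agreement* is

$$a_{n,m}(t)=\big\langle\operatorname{sign}(D_m^1D_m^2)\big\rangle_{Q_n(t)}.$$

The pair $(n,m)$ *passes* at $t$ if

$$|D_m^1(t)+D_m^2(t)|\le\kappa_{m-n}\,\tilde\varrho(m,t)\qquad\text{and}\qquad a_{n,m}(t)\le\tau_{m-n}.\tag{1}$$

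**Definition 2.4 (Local Stopping Index).** Let $n_*(t)$ be the smallest $l\le N$ with the following property: there is an $n\le l$ such that $(n,m)$ passes at $t$ for all $l<m\le N$. The reconstruction is

$$\hat x(t)=x^\delta_{n_*(t)}(t).$$

The value $l=N$ always qualifies. The *basic rule* uses

$$\tilde\varrho(m,t)=|D_m^1(t)-D_m^2(t)|,\qquad \kappa_k=2^k,\qquad\tau_k=2^{-\sqrt k}.\tag{2}$$

**Remark 2.5.** The closest earlier results and ideas are the following.

- The first comparison in (1) is a pointwise form of the two-measurement balancing functional of [Bau10]. The analysis there, as in [BR08], averages over a Gaussian solution.
- In the Hilbert space norm and for known Gaussian noise, the logarithm is avoidable in mildly ill-posed problems for deterministic solutions too [CT02, LW23].
- Unknown noise distributions are treated in [HJP20, Jah21], with the number of measurements tending to infinity. White noise of unknown level is treated in [Jah22]. These results concern one global parameter.
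- Local balancing goes back to [LMS97, GN97], and $R$ is an ideal-window oracle as in [GN97]. Testing the fit throughout a window is used in [Spo98]. These rules need the noise level and lose a logarithm. For known white noise, [CL05] obtain rates without the logarithm when the risk is averaged over a neighborhood logarithmically larger than the ideal window.
- Multiscale sign tests are used in [DJ04]. Local correlations between two half-data reconstructions are a standard measure of local resolution in electron microscopy [CHS13]. The second comparison in (1) is a sign version of this idea.

We know of no published local oracle inequality for a fixed number of measurements and noise of unknown local level and distribution, nor of a published separation between one and two measurements as in Section 5.

## 3. A Pointwise Analysis

From now on the noise is $(K,\alpha)$-regular. In order to treat several rules at once, we assume that $\tau_k2^{\alpha k}\to\infty$ and that there are constants $r,C_0>0$ and numbers $P_k$ with

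$$\mathbb P\{|\zeta_m(t)|>v\}+\mathbb P\Big\{\frac{\tilde\varrho(m,t)}{\varrho(m,t)}\notin[v^{-1},v]\Big\}\le C_0v^{-r}\qquad(v\ge1),\tag{3}$$

$$\mathbb P\big\{|a_{n,m}(t)-\mathbb Ea_{n,m}(t)|>\tau_{m-n}/2\big\}\le P_{m-n}\tag{4}$$

for all $t$, $m$ and $n<m$. Both will be verified for each rule. In this section, constants depend only on $K,\alpha,r,C_0$ and the sequences $\kappa,\tau$.

**Lemma 3.1 (Oracle Index).** *Write $n_{opt}=n_{opt}(t)$. Then*

$$\beta_{n_{opt}}(t)+\varrho(n_{opt},t)\le(1+K^2)R(t).\tag{5}$$

*For $n_{opt}<m\le N$ and $s\in Q_{n_{opt}}(t)$,*

$$|\theta_m(s)|\le2K\,2^{-\alpha(m-n_{opt})}.\tag{6}$$

*Proof.* Let $n$ attain the minimum in $R(t)$. The case $n=n_{opt}$ of (5) is trivial. If $n>n_{opt}$, the left side is at most $2\varrho(n_{opt},t)\le2K\varrho(n,t)$. If $n<n_{opt}$, then $\beta_{n_{opt}}(t)\le\beta_n(t)$ and

$$\varrho(n_{opt},t)\le K^2\varrho(n_{opt}-1,t)<K^2\beta_{n_{opt}-1}(t)\le K^2\beta_n(t).$$

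For (6), use $|D_m(s)|\le2\beta_{n_{opt}}(t)\le2\varrho(n_{opt},t)$ and (N1). ∎

**Lemma 3.2 (Sign Agreement).** *Let $\sigma_m(s)=\mathbb E\operatorname{sign}D_m^1(s)$ and $u_0=(4K)^{1/\alpha}$. Then*

$$\mathbb Ea_{n,m}(t)=\langle\sigma_m^2\rangle_{Q_n(t)},\qquad\operatorname{Var}a_{n,m}(t)\le2K\,2^{-\alpha(m-n)}.$$

*Moreover $|\sigma_m(s)|\le2K|\theta_m(s)|$, and $|\sigma_m(s)|\ge1/2$ whenever $|\theta_m(s)|>u_0$.*

*Proof.* The formula for the mean follows from the independence of the measurements. For the variance, condition on $\xi^2$. By (N3) with

$$f(s,z)=\operatorname{sign}(\theta_m(s)+z)\operatorname{sign}D_m^2(s),$$

the conditional variance is at most $K2^{-\alpha(m-n)}$. The conditional mean is $\langle\sigma_m\operatorname{sign}D^2_m\rangle_{Q_n(t)}$, and (N3) bounds its variance in the same way.

Since the median is zero, $|\sigma_m(s)|$ is twice the probability that $\zeta_m(s)$ lies between $0$ and $-\theta_m(s)$. The density bound gives the first estimate for $\sigma_m$. The second follows from $\mathbb P\{|\zeta_m(s)|>u_0\}\le1/4$. ∎

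The mean agreement is thus an average of squares. Signal in one part of a cube cannot be cancelled by signal, or hidden by stronger noise, in another part. We now estimate the two ways in which the rule can fail.

**Lemma 3.3 (Stopping Late).** *There is a constant $k_0$ such that, for every $t$ and every integer $j\ge k_0$,*

$$\mathbb P\{n_*(t)>n_{opt}(t)+j\}\le C\sum_{k>j}\big(P_k+\kappa_k^{-r/2}\big).$$

*Proof.* Put $n=n_{opt}(t)$. We may assume $n+j<N$. If $n_*(t)>n+j$, some pair $(n,m)$ with $k=m-n>j$ fails at $t$.

By (6) and Lemma 3.2,

$$\mathbb Ea_{n,m}(t)\le16K^4\,4^{-\alpha k}.$$

This is at most $\tau_k/2$ for $k>k_0$, if $k_0$ is large enough. Hence the second comparison in (1) fails with probability at most $P_k$.

If the first comparison fails, then

$$\tilde\varrho(m,t)<\kappa_k^{-1/2}\varrho(m,t)\qquad\text{or}\qquad|2\theta_m(t)+\zeta_m^1(t)+\zeta^2_m(t)|>\kappa_k^{1/2}.$$

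Since $|\theta_m(t)|\le2K$, (3) bounds the probability of this by $C\kappa_k^{-r/2}$. Now sum over $k$. ∎

The next lemma is the central step. A union bound over the levels would cost a factor $N$. We avoid it by a stopping-time decomposition of Calderón–Zygmund type.

**Lemma 3.4 (Stopping Early).** *Let $u\ge u_0$, and let $k_u$ be the first $k\ge1$ with $\kappa_k>\sqrt u$. Then*

$$\mu\big\{|\theta_m(t)|>u\text{ for some }n_*(t)<m\le N\big\}\le Cu^{-r/2}+8\sum_{k\ge k_u}k\,(P_k+\tau_k).$$

*Proof.* The proof has three steps.

*Step 1: a deterministic exceptional set.* For $k\ge1$, call a cube $Q$ of level $n\le N$ *$k$-quiet* if

$$\langle\sigma_m^2\rangle_Q\le2\tau_{m-n}\qquad\text{for all }n+k\le m\le N.$$

The $k$-quiet cubes which are maximal under inclusion are disjoint, and every $k$-quiet cube lies in one of them. For a maximal cube $Q$ of level $n$ put

$$B_k(Q)=\{s\in Q:\ |\theta_m(s)|>u\text{ for some }n+k\le m\le N\}.$$

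By Lemma 3.2, $|\theta_m(s)|>u$ implies $\sigma_m(s)^2\ge1/4$. Markov's inequality therefore gives

$$|B_k(Q)|\le8|Q|\sum_{l\ge k}\tau_l.$$

Let $B$ be the union of the sets $B_k(Q)$ over all $k\ge k_u$ and all maximal $k$-quiet cubes. By disjointness,

$$|B|\le8\sum_{k\ge k_u}\sum_{l\ge k}\tau_l\le8\sum_{l\ge k_u}l\,\tau_l.\tag{7}$$

*Step 2: exceptional noise.* Fix $t\notin B$, and let $m_0$ be the largest $m\le N$ with $|\theta_m(t)|>u$. If there is none, the event in question is empty at $t$. Otherwise it equals $\{n_*(t)<m_0\}$. Note that $m_0$ is not random.

By (3), outside an event of probability $Cu^{-r/2}$ we have $\max_i|\zeta^i_{m_0}(t)|\le u/2$ and $\tilde\varrho(m_0,t)\le\sqrt u\,\varrho(m_0,t)$. Then

$$|D^1_{m_0}(t)+D^2_{m_0}(t)|>u\,\varrho(m_0,t)\ge\sqrt u\;\tilde\varrho(m_0,t).\tag{8}$$

By (4), outside an event of probability at most $\sum_{k\ge k_u}\sum_{l\ge k}P_l\le\sum_{l\ge k_u}lP_l$, we also have

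$$\mathbb Ea_{n,m}(t)\le a_{n,m}(t)+\tau_{m-n}/2\qquad\text{for all }0\le n\le m_0-k_u,\ \ m_0\le m\le N.\tag{9}$$

*Step 3: contradiction.* Suppose that (8) and (9) hold and that $n_*(t)<m_0$. By Definition 2.4 there is an $n<m_0$ such that $(n,m)$ passes for all $m_0\le m\le N$. Put $k=m_0-n$.

The first comparison for $(n,m_0)$ and (8) force $\kappa_k>\sqrt u$, so $k\ge k_u$. The second comparison and (9) then show that $Q_n(t)$ is $k$-quiet. It lies in a maximal $k$-quiet cube $Q$ of some level $n'\le n$. Since $m_0\ge n'+k$ and $|\theta_{m_0}(t)|>u$, we get $t\in B_k(Q)\subset B$, a contradiction.

Integrating the probabilities of Step 2 over $t\notin B$ and adding (7) proves the lemma. ∎

**Corollary 3.5 (Relative Error).** *For all $u$ larger than a constant,*

$$\mu\big\{|\hat x(t)-x(t)|>Cu^2R(t)\big\}\le C\,\Phi(u),$$

*where*

$$\Phi(u)=u^{-r/2}+\sum_{k>\log u/\log K}\big(P_k+\kappa_k^{-r/2}\big)+\sum_{k:\ \kappa_k>\sqrt u}k\,(P_k+\tau_k).$$

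*Proof.* Put $j=\lfloor\log u/\log K\rfloor$ and $n'=\min\{n_{opt}(t)+j,N\}$. By Lemmas 3.3 and 3.4 and by (3), the following statements hold outside a set of $\mu$-measure $C\Phi(u)$:

- $n_*(t)\le n'$;
- $|\theta_m(t)|\le u$ for all $n_*(t)<m\le N$;
- $|\zeta_m^i(t)|\le u\,2^{\alpha(n'-m)/2}$ for $i=1,2$ and all $m\le n'$.

Condition (N1) gives $\varrho(m,t)\le K2^{-\alpha(n-m)}\varrho(n,t)$ for $m\le n$. Hence the propagated noise satisfies

$$|x^\delta_{n_*}(t)-x_{n_*}(t)|\le\sum_{m\le n'}\varrho(m,t)\max_i|\zeta_m^i(t)|\le Cu\,\varrho(n',t)\le CuK^{j}\varrho(n_{opt},t),$$

and $K^j\le u$. The bias satisfies

$$|x_{n_*}(t)-x(t)|\le\beta_{n_{opt}}(t)+\sum_{n_*<m\le n_{opt}}\varrho(m,t)|\theta_m(t)|\le\beta_{n_{opt}}(t)+Cu\,\varrho(n_{opt},t),$$

where the sum is empty if $n_*\ge n_{opt}$. The claim follows from (5). ∎

**Theorem 3.6.** *Let the noise be $(K,\alpha)$-regular. There are $c,C>0$, depending only on $K$ and $\alpha$, such that the basic rule (2) satisfies*

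$$\mu\big\{|\hat x(t)-x(t)|>u\,R(t)\big\}\le C\exp\big(-c\sqrt{\log u}\big)$$

*for every solution $x$, every $N$ and every $u\ge1$.*

*If $\tau_k$ is replaced by $2^{-\gamma k}$ with $0<\gamma\le\alpha/3$, the right side improves to $Cu^{-c}$, with constants depending also on $\gamma$.*

*Proof.* We have $\tilde\varrho(m,t)/\varrho(m,t)=|\zeta^1_m(t)-\zeta^2_m(t)|$. The difference $\zeta^1_m(t)-\zeta^2_m(t)$ has a density bounded by $K$, so its modulus is below $1/v$ with probability at most $2K/v$. It exceeds $v$ with probability at most $2K(v/2)^{-\alpha}$. Thus (3) holds with $r=\alpha$.

Lemma 3.2 and Chebyshev's inequality give (4) with

$$P_k=8K\,2^{-\alpha k}\tau_k^{-2}.$$

For both choices of $\tau_k$, this sequence decays geometrically. Since $\kappa_k=2^k$, we obtain

$$\Phi(u)\le Cu^{-c}+\sum_{k>\frac12\log_2u}k\,\tau_k.$$

The last sum is at most $C\exp(-c\sqrt{\log u})$ for the first choice and $Cu^{-c}$ for the second. Apply Corollary 3.5 and rename $Cu^2$ as $u$. Bounded values of $u$ are covered by enlarging $C$. ∎

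The basic rule knows neither $\varrho$ nor $K$ nor $\alpha$. It estimates the noise at each point and level from a single number. This estimate is poor, and the first comparison is correspondingly lax. What it overlooks is either detected by the sign agreement or confined to the small set $B$.

## 4. Refining the Noise Estimate

Under (N2) the error need not have a mean. For noise with enough moments, a better estimate of $\varrho$ yields a bound in expectation. We strengthen (N3) as follows.

**Definition 4.1 (Decoupling).** The noise satisfies **(N4)** if, for every $m$, every lattice $G=(s+2^{-m}\mathbb Z^d)\cap\Omega$ and all measurable $f_t\ge0$,

$$\mathbb E\prod_{t\in G}f_t(\zeta_m(t))\le\prod_{t\in G}\big(\mathbb Ef_t(\zeta_m(t))^K\big)^{1/K}.$$

There are two simple sufficient conditions.

- Each lattice can be split into at most $K$ classes, each consisting of independent variables. Then (N4) follows from Hölder's inequality.
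- The vector $(\zeta_m(t))_{t\in G}$ is centered Gaussian, and its correlation matrix has norm at most $K$. Then (N4) is a case of [CDP15, Theorem 1].

**Lemma 4.2 (Averages).** *Assume (N4). Let $Q$ have level $n\le m$ and put $M=2^{d(m-n)}$. If $F(s)=f(s,\zeta^1_m(s),\zeta_m^2(s))$ with $f$ bounded above, then*

$$\mathbb E\,e^{\langle F\rangle_Q}\le\sup_{s\in Q}\big(\mathbb E\,e^{KF(s)/M}\big)^{M/K}.\tag{10}$$

*If $|f|\le1$, then for all real $\lambda$,*

$$\mathbb E\exp\big(\lambda(\langle F\rangle_Q-\mathbb E\langle F\rangle_Q)\big)\le\exp\big(K\lambda^2/(2M)\big).\tag{11}$$

*In particular, (N4) implies (N3).*

*Proof.* Apply (N4) first conditionally on $\xi^2$ and then to $\xi^2$. This shows that (N4) also holds for functions of the pairs $(\zeta^1_m(t),\zeta_m^2(t))$.

The quantity $\langle F\rangle_Q$ is the average, over all shifts of the lattice, of the mean of $F$ over the $M$ lattice points in $Q$. Jensen's inequality for this average, followed by (N4), gives (10).

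Applying (10) to $\lambda(F-\mathbb EF)$ and using Hoeffding's lemma gives (11). This bounds the variance of $\langle F\rangle_Q$ by $K/M$. ∎

The *refined rule* has parameters $L\in\mathbb N$ and $\eta,\gamma\in(0,1)$. It uses

$$\tilde\varrho(m,t)=\big\langle|D^1_{m+L}-D^2_{m+L}|\big\rangle_{Q_m(t)},\qquad\kappa_k=2^{\eta k},\qquad\tau_k=2^{-\gamma k}.\tag{12}$$

**Theorem 4.3.** *Let $p\ge1$. There are $L,\eta,\gamma$ and $r$, depending only on $p,K,\alpha$, with the following property. If the noise satisfies (N1), (N2), (N4) and $\sup_{m,t}\mathbb E|\zeta_m(t)|^r\le K'$, then the refined rule satisfies*

$$\int_\Omega\frac{\mathbb E|\hat x(t)-x(t)|^p}{R(t)^p}\,dt\le C$$

*for every $x$ and $N$. The constant $C$ depends only on $p,K,K',\alpha$ and $d$.*

*Proof.* Choose

$$\gamma=\frac\alpha3,\qquad\eta=\frac{\gamma}{4(2p+1)},\qquad r=\frac{2(2p+1)\log_2K}{\eta},$$

and $L$ with $2^L\ge Kr$. Put $M=2^{dL}$ and $Z=|\zeta^1_{m+L}-\zeta^2_{m+L}|$. By (N1),

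$$K^{-1}\langle Z\rangle_{Q_m(t)}\le\frac{\tilde\varrho(m,t)}{\varrho(m,t)}\le K^{L+1}\langle Z\rangle_{Q_m(t)}.$$

The upper tail required in (3) follows from the $r$-th moment bound and the inequalities of Jensen and Markov. For the lower tail, $Z(s)$ has a density bounded by $2K$, so $\mathbb Ee^{-KvZ(s)/M}\le2M/v$. By (10),

$$\mathbb P\{\langle Z\rangle_{Q_m(t)}<1/v\}\le e\,\mathbb E\,e^{-v\langle Z\rangle_{Q_m(t)}}\le e\,(2M/v)^{M/K}\le Cv^{-r}\qquad(v\ge1).$$

This proves (3). By (11), condition (4) holds with

$$P_k=2\exp\big(-2^{dk}\tau_k^2/(8K)\big)\le2\exp\big(-2^{k/3}/(8K)\big).$$

Hence the terms of $\Phi(u)$ containing $P_k$ decay faster than any power of $u$. Using $k\tau_k\le C2^{-\gamma k/2}$, the remaining terms are bounded by

$$C\big(u^{-r/2}+u^{-\eta r/(2\log_2K)}+u^{-\gamma/(4\eta)}\big)\le Cu^{-2p-1}.$$

By Corollary 3.5, the relative error exceeds $v$ on a set of $\mu$-measure at most $Cv^{-p-1/2}$. Its $p$-th moment is therefore bounded. ∎

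### 4.1 Examples

**Spectral cut-off.** Let $A$ be a convolution on the torus with multipliers $\mathfrak s_k$, and let $A_n^{-1}$ invert it on the frequencies $|k|_\infty<2^n$. Let the noise be centered, stationary and Gaussian with Fourier variances $v_k$. Assume that

$$f_k:=v_k/|\mathfrak s_k|^2\asymp\delta^2(1+|k|)^{2\nu}$$

for unknown $\delta>0$ and $\nu>-d/2$. This is the noise model of [Bau10] in the Fourier basis.

Take $\varrho(m,t)^2$ to be the sum of $f_k$ over the frequencies added in step $m$. It is of order $\delta^22^{(2\nu+d)m}$, which gives (N1). Condition (N2) is clear. The correlation matrix on a lattice is circulant. Each of its eigenvalues is $2^{dm}\varrho^{-2}$ times a sum of at most $2^d$ of these $f_k$, and so is bounded. Thus (N4) holds and both theorems apply.

**Differentiation with inhomogeneous noise.** Let $x=P(\partial)y$ on $\mathbb R^d$, where $P\neq0$ is homogeneous of degree $\nu\ge1$ with constant coefficients. Regularize by convolution with $2^{dn}\varphi(2^n\cdot)$, where $\varphi\in C_c^\infty$ has integral $1$. Let the noise be $\sqrt w$ times Gaussian white noise, with an unknown Muckenhoupt weight $w\in A_2$. For instance, $w(s)=\delta^2|s-s_0|^b$ with $|b|<d$ is allowed.

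The variance of $D_m^i(t)$ is

$$\varrho(m,t)^2=2^{2(\nu+d)m}\int g(2^m(t-s))^2\,w(s)\,ds\asymp2^{2(\nu+d)m}\,w(Q_m(t)).$$

Here $g$ is a fixed nonzero test function (a different one for $m=0$), and we used that $w$ is doubling. If $Q'$ lies $k$ levels below $Q$, the $A_2$ condition gives $c\,4^{-dk}\le w(Q')/w(Q)\le1$. This yields (N1). Increments with disjoint kernel supports are independent, which yields (N4). Both theorems apply, and the oracle uses the true local noise level.

**Haar coefficients with arbitrary laws.** Let $d=1$, and let $h_I$ be $1$ on the left half and $-1$ on the right half of a dyadic interval $I$. Give $h_I$ the *index* $m$ if $|I|=2^{1-m}$, and give the constant function the index $0$. Let $A$ be diagonal in this basis, and let $x_n$ be the partial sum over the indices up to $n$.

Suppose that the propagated noise coefficients are $\varrho_I\zeta_I$, where the $\zeta_I$ are independent and satisfy (N2). Suppose also that $\varrho_I$ grows by a factor in $[2^\alpha,K]$ from each basis function to its children. Then (N1) holds, and (N4) holds with two classes. The laws may differ from one coefficient to the next. Theorem 3.6 applies, for example, to Cauchy noise.

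A random solution turns the statements about most points into statements about each point. Only stationarity is needed for this.

**Corollary 4.4 (Random Solutions).** *In the spectral cut-off example, let $x$ be a continuous random function with translation invariant law, independent of the noise. Shift the dyadic grid, for both the rule and the oracle, by an independent uniform vector $S$. Then at every fixed $t$, Theorem 3.6 holds with $\mathbb P$ in place of $\mu$, and the refined rule satisfies*

$$\mathbb E\big(|\hat x(t)-x(t)|/R(t)\big)^p\le C.$$

*Proof.* The operators commute with translations. The triple $(x,\xi^1,\xi^2)$, translated by $S$, has its original law and is independent of the uniform point $t-S$. Apply the two theorems conditionally on the translated solution. ∎

## 5. Dropping the Second Measurement

We use the Haar example with a *known* noise behavior $\varrho(m)=\delta\omega^m$, where $\omega\ge\sqrt2$. Write $m_I$ for the index of $h_I$, treating the constant function as one of the $h_I$. Then

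$$x=\sum_I\varrho(m_I)\theta_Ih_I,$$

and one measurement consists of the numbers $z_I=\theta_I+\zeta_I$. The $\zeta_I$ are independent. Fix $0<\varepsilon\le1$. The law of each $\zeta_I$ is an unknown member of one of the following classes, and it may depend on $I$.

- $\mathcal G$: centered Gaussian laws with variance in $[1,1+\varepsilon]$.
- $\mathcal M_r$, for $r\ge2$: symmetric laws with density at most $1$, variance in $[1,1+\varepsilon]$ and $(\mathbb E|\zeta|^r)^{1/r}\le2\sqrt r$.

In both cases the covariance operator is known up to the factor $1+\varepsilon$. The noise is $(K,\frac12)$-regular with $K=\max\{2,\omega\}$, so with two measurements Theorem 3.6 applies. For $\mathcal G$, Theorem 4.3 applies as well. Define

$$u_N=\sqrt{\log N}\quad\text{for }\mathcal G,\qquad u_N=N^{1/r}\quad\text{for }\mathcal M_r.$$

**Theorem 5.1.** *Fix one of these classes and $0<q<1$. There are $c,C,N_0>0$, depending only on the class, $q$ and $\omega$, such that the following hold for $N\ge N_0$.*

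*(a) For every estimator $\hat x$ based on one measurement, there are noise laws in the class and a solution with $\sup|x|\le CN\varrho(N)$ such that*

$$\mu\big\{|\hat x(t)-x(t)|\ge c\,u_NR(t)\big\}\ge1-q.$$

*(b) There is an estimator based on one measurement such that, for all $x$, all noise laws in the class and all $t$,*

$$\mathbb P\big\{|\hat x(t)-x(t)|>C\,u_NR(t)\big\}\le q.$$

*Proof.* We prove (a) in three steps, and then (b).

*Step 1: many priors with the same data distribution.* Choose an integer $J$ with $J^{-1}+e^{-J}<q/2$, and put $H=\lfloor N/(2J)\rfloor$. Consider the blocks of indices

$$T_j=\{2jH+1,\dots,2jH+H\}\subset\{1,\dots,N\},\qquad0\le j<J.$$

We choose a height $U$ and a symmetric law $F$ as follows.

- For $\mathcal G$, take $U=\sqrt{\varepsilon\log H}$ and $F=\mathcal N(0,\varepsilon)$.
- For $\mathcal M_r$, take $U=(\varepsilon H/J)^{1/r}$. Let $F$ put mass $J/(2H)$ at each of $\pm U$, and the remaining mass at $0$.

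For large $N$ we have $U\ge1$ and $U\asymp u_N$. Both $\mathcal N(0,1)$ and $G=F*\mathcal N(0,1)$ belong to the class. For $\mathcal M_r$, this holds because the second and the $r$-th absolute moments of $F$ are at most $\varepsilon$.

Draw independent variables $\gamma_I\sim F$. In the $j$-th prior, call $I$ *active* if $m_I\in T_j$ and no strictly larger interval $I'\supset I$ with $m_{I'}\in T_j$ has $|\gamma_{I'}|\ge U$. Set

$$\theta_I=\gamma_I,\ \ \zeta_I\sim\mathcal N(0,1)\quad\text{if $I$ is active},\qquad\theta_I=0,\ \ \zeta_I\sim G\quad\text{otherwise}.$$

Given all the $\gamma_I$, the noise coefficients are drawn independently. Each realization of the $\gamma_I$ thus specifies a solution and admissible noise laws.

Whether $I$ is active is determined by variables of smaller index. Conditionally on all variables of index less than $m$, the observations of index $m$ are therefore independent with law $G$. Consequently *the $z_I$ are independent with law $G$ under each of the $J$ priors*.

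*Step 2: size of the solution and of the oracle error.* Fix $j$ and $t$. Let $m(t)$ be the first index in $T_j$ at which the interval containing $t$ has $|\gamma_I|\ge U$. For $\gamma\sim F$ put

$$\pi=\mathbb P\{|\gamma|\ge U\},\qquad v^2=\mathbb E\big[\gamma^2\,\big|\,|\gamma|<U\big],\qquad w=\mathbb P\big\{|\gamma|>2U\,\big|\,|\gamma|\ge U\big\}.$$

The index $m(t)$ exists with probability $1-(1-\pi)^H$.

Condition on $m(t)=m$. All intervals strictly inside the corresponding $I$ are inactive. Hence $\beta_m(t)=0$, and

$$R(t)\le\varrho(m).\tag{13}$$

The contributions of the earlier indices to $x(t)$ are independent and centered. Their sum has variance at most $v^2\sum_{l<m}\varrho(l)^2\le v^2\varrho(m)^2$. By Chebyshev's inequality, $m=m(t)$ exists and

$$\tfrac12U\varrho(m)\le|x(t)|\le\tfrac52U\varrho(m),\tag{14}$$

except with probability at most

$$e_N=(1-\pi)^H+w+4v^2/U^2.$$

For $\mathcal M_r$ we have $v=w=0$ and $\pi=J/H$, so $e_N\le e^{-J}$. For $\mathcal G$ we have $v^2\le\varepsilon$, $w\to0$ and $\pi\ge c(H\log H)^{-1/2}$, so $e_N\to0$.

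*Step 3: the estimator cannot serve all priors.* If (14) holds and $|\hat x(t)-x(t)|<U\varrho(m)/4$, then $|\hat x(t)|$ lies in

$$E_j=\big(\tfrac14U\varrho(2jH+1),\ 3U\varrho(2jH+H)\big).$$

These intervals are disjoint once $\omega^{H+1}\ge12$. By Step 1, the law of $\hat x(t)$ at a uniform point $t$ is the same under all priors. So for some $j$ the event $|\hat x(t)|\in E_j$ has probability at most $1/J$. Under this prior, (13) gives

$$|\hat x(t)-x(t)|\ge\tfrac14U\,R(t)$$

with probability at least $1-J^{-1}-e_N$.

At most $2^N$ of the $\gamma_I$ are used, so the probability that one of them exceeds $N$ in modulus tends to zero. For large $N$ we can therefore fix a realization with $|\theta_I|\le N$ for all $I$ and with conditional probability at least $1-q$. It satisfies $\sup|x|\le CN\varrho(N)$. This proves (a).

*Proof of (b).* We use the usual balancing argument. For $U=Cu_N$ with $C$ large, a union bound shows that

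$$\max_{m\le N}|\zeta_m(t)|\le U$$

with probability at least $1-q$. Let $\hat n$ be the largest $m\le N$ with $|D^1_m(t)|>(U+2K)\varrho(m)$, or $0$ if there is none. Put $\hat x(t)=x^1_{\hat n}(t)$.

On the above event, (6) gives $\hat n\le n_{opt}(t)$, and every $m$ with $\hat n<m\le N$ has $|\theta_m(t)|\le2U+2K$. Summing the geometric series as in Corollary 3.5 bounds the error by $\beta_{n_{opt}}(t)+CU\varrho(n_{opt})$. Now apply (5). ∎

Take $N=\lfloor\log(1/\delta)/(2\log\omega)\rfloor$. Then $\varrho(N)\le\sqrt\delta$, so for small $\delta$ the solutions in (a) are bounded by $1$. The loss $u_N^2$ in squared error is of the following order.

| Noise class | One measurement, $\varrho$ known | Two measurements, $\varrho$ unknown |
|---|---|---|
| $\mathcal M_2$ | $\log(1/\delta)$ | $1$ |
| $\mathcal M_r$ | $(\log(1/\delta))^{2/r}$ | $1$ |
| $\mathcal G$ | $\log\log(1/\delta)$ | $1$ |

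The average of two measurements with noise in $\mathcal G$ is one such measurement at level $\delta/\sqrt2$. Averaging them before choosing the parameter therefore makes the loss unbounded.

That an imprecisely known variance can conceal a signal is familiar from confidence sets [Bar04]. The proof above arranges the concealed signal over many scales so that it affects nearly every point.

Finally, the spatial average in (1) cannot be dispensed with.

**Proposition 5.2.** *Let two measurements with standard Gaussian $\zeta_I$ be given. Suppose that $\hat x(t)$ depends only on $t$ and on the values $(D_m^i(t))_{m,i}$. Then the conclusion of Theorem 5.1(a) holds for this noise, with $u_N=\sqrt{\log N}$.*

*Proof.* Keep $J,H,T_j$ and $E_j$, now with $U^2=\frac14\log H$. Let

$$x^{(m)}=U\varrho(m)\sum_{m_I=m}h_I.$$

For this solution, $|x^{(m)}(t)|=U\varrho(m)$ and $R(t)\le\varrho(m)$ at every $t$.

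Fix $t$ and draw $m$ uniformly from $T_j$. The $\chi^2$-divergence of the law of the values available at $t$ from their law under $x=0$ is

$$(e^{2U^2}-1)/H\le H^{-1/2}.$$

Under $x=0$, some $j$ has $\mu\{|\hat x(t)|\in E_j\}\le1/J$. Hence, for some $m\in T_j$, the same event has measure at most $J^{-1}+H^{-1/4}$ under $x^{(m)}$. Outside this event the error is at least $UR(t)/4$. ∎

## 6. Conclusion

The three questions of the introduction have the following answers.

- For $(K,\alpha)$-regular noise, two measurements suffice to choose the parameter locally for an arbitrary solution. No knowledge of the level, color, spatial profile or distribution of the noise is needed.
- Relative to the ideal window, no logarithm is lost at most points. For spectral cut-off with stationary Gaussian noise, a stationary random solution and a randomly shifted grid, none is lost at any fixed point.
- In the Haar model, knowing the covariance up to a factor $1+\varepsilon$ does not replace the second measurement. With one measurement, the loss of ordinary balancing with a union-bound threshold is optimal in order, even at typical points.

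The results have some restrictions. Condition (N1) excludes severely ill-posed problems. Condition (N2) excludes noise with atoms or with a nonzero median, such as general photon counts. The lower bound of Theorem 5.1 uses noise laws that vary with position. Unlike the fast rule of [Bau10], our rule inspects all levels up to $N$. The constants have not been optimized, and the rule has not been tested numerically.

## References

[Bar04] Y. Baraud, Confidence balls in Gaussian regression, *Ann. Statist.* 32 (2004), 528–551.

[Bau10] F. Bauer, Applying Lepskij-balancing in practice, arXiv:1008.0657 (2010).

[BL96] L. D. Brown and M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* 24 (1996), 2524–2535.

[BR08] F. Bauer and M. Reiß, Regularization independent of the noise level: an analysis of quasi-optimality, *Inverse Problems* 24 (2008), 055009.

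[CDP15] W.-K. Chen, N. Dafnis and G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, *Adv. Math.* 280 (2015), 643–689.

[CHS13] G. Cardone, J. B. Heymann and A. C. Steven, One number does not fit all: mapping local variations in resolution in cryo-EM reconstructions, *J. Struct. Biol.* 184 (2013), 226–236.

[CL05] T. T. Cai and M. G. Low, Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation, *Ann. Statist.* 33 (2005), 184–213.

[CT02] L. Cavalier and A. B. Tsybakov, Sharp adaptation for inverse problems with random noise, *Probab. Theory Related Fields* 123 (2002), 323–354.

[DJ04] L. Dümbgen and R. B. Johns, Confidence bands for isotonic median curves using sign tests, *J. Comput. Graph. Statist.* 13 (2004), 519–533.

[GN97] A. Goldenshluger and A. Nemirovski, On spatially adaptive estimation of nonparametric regression, *Math. Methods Statist.* 6 (1997), 135–170.

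[HJP20] B. Harrach, T. Jahn and R. Potthast, Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, *Numer. Math.* 145 (2020), 581–603.

[Jah21] T. Jahn, A modified discrepancy principle to attain optimal convergence rates under unknown noise, arXiv:2103.03545 (2021).

[Jah22] T. Jahn, Noise level free regularisation of general linear inverse problems under unconstrained white noise, arXiv:2207.05997 (2022).

[Lep90] O. V. Lepskij, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990), 454–466.

[LMS97] O. V. Lepski, E. Mammen and V. G. Spokoiny, Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors, *Ann. Statist.* 25 (1997), 929–947.

[LW23] H. Li and F. Werner, Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskiĭ-Inspired Tuning, arXiv:2304.10356 (2023).

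[Spo98] V. G. Spokoiny, Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice, *Ann. Statist.* 26 (1998), 1356–1378.
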